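# On minimax estimation of ARMA errors in nonparametric regression with weakly dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the error parameters in a nonparametric regression model whose errors follow a causal, invertible and identifiable ARMA process of known orders. The mean function is Hölder continuous of order $\alpha$ on $[0,1]$. The covariates are stationary and independent of the errors, their law is unknown, and their strong mixing coefficients obey a stretched exponential bound. For innovations with bounded fourth moments, we show that the minimax rate is exactly $(n^3\log n)^{-\alpha/(2\alpha+1)}$ when $\alpha<1/4$, and $n^{-1/2}$ when $1/4\le\alpha\le1$. A difference-based estimator tuned to $\alpha$ attains this rate. The lower bound holds with Gaussian innovations and a marginal covariate density between $1/2$ and $2$. If the moving average order exceeds the autoregressive order, it holds already for 1-dependent covariates. For $\alpha>1/4$, a second estimator attains the oracle limit law with only a finite innovation variance, for any covariates in $[0,1]$ that are independent of the errors.

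**Keywords** nonparametric regression · ARMA errors · minimax rate · strong mixing · oracle efficiency

## 1 Introduction

Regression errors recorded over time are seldom independent, and an autoregressive and moving average (ARMA) process is a standard description of their dependence. When no parametric form is available for the mean, one is led to the model

$$Y_t=g_0(X_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $\{\epsilon_t\}$ is an ARMA process independent of the covariates $\{X_t\}$. Forecasts and standard errors depend on the ARMA parameters. It is therefore natural to ask how much accuracy is lost in estimating them because $g_0$ is unknown.

For smooth mean functions, the rate $n^{-1/2}$ is retained. Results of this kind include Truong and Stone (1992), Schick (1994), Hall and Van Keilegom (2003) and Qiu et al. (2013) for autoregressive errors, and Liu et al. (2010) and Shao and Yang (2017) for ARMA errors. Our starting point is the work of Zheng, Cui and Wu (2024), who allow serially dependent covariates and fit a spline and the ARMA parameters jointly. Their Theorem 2 shows that a local minimizer of the least squares criterion has the same limit law as when $g_0$ is known. It requires two bounded derivatives of $g_0$, sub-exponential innovations, an eigenvalue condition, and stationary $\beta$-mixing covariates.

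Rough mean functions have mainly been studied for the simpler problem of estimating the variance of independent errors. Root-$n$ estimation is possible when the Hölder exponent satisfies $\alpha>1/4$ (Müller et al. 2003). For $\alpha<1/4$ the minimax rate is $n^{-2\alpha}$ on an equispaced design (Wang et al. 2008), and $n^{-4\alpha/(4\alpha+1)}$ for independent random covariates (Robins et al. 2008; Shen et al. 2020). Aronow and Lopatto (2026) prove the latter rate for design densities bounded above and below. They and Dobriban et al. (2026) also treat smoother functions in higher dimension. These minimax results concern independent observations.

We determine the minimax rate for the ARMA parameters in (1) when the covariates are mixing and their law is unknown. Under the conditions of Section 3, it is

$$r_n=\begin{cases}(n^3\log n)^{-\alpha/(2\alpha+1)},&0<\alpha<1/4,\\ n^{-1/2},&1/4\le\alpha\le1.\end{cases} \tag{2}$$

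The upper and lower bounds match, including the logarithm. For $\alpha<1/4$,

$$2\alpha<\frac{3\alpha}{2\alpha+1}<\frac{4\alpha}{4\alpha+1},$$

so neither of the known exponents describes this problem. We are not aware of an earlier appearance of the rate (2). It arises because dependence in the covariates lets the fine structure of $g_0$ imitate serial correlation in the errors. As a complement, we obtain the oracle limit law of Zheng et al. (2024), with a different estimator, for every $\alpha>1/4$. That result needs only a finite innovation variance and no mixing, stationarity or density condition on the covariates.

Several ingredients come from earlier work. Removing the mean from the two factors of a product with separate observations is the double cross-fitting idea of Newey and Robins (2018); see also McClean et al. (2024). Autocovariances are converted to parameters by Whittle's contrast (Hannan 1973). Our lower bound uses bounded variables with Gaussian moments, as in Wang et al. (2008) and Shen et al. (2020). It also uses a prior that ties the design to the regression function, as in Robins et al. (2009) and Aronow and Lopatto (2026). The main new step is a stationary design that links a coarse scale of $g_0$ at one time to a fine scale at a later time, for about $\log n$ pairs of scales at once. The signs attached to these pairs are those of Smolyak's (1963) formula.

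Section 2 defines the estimators and Section 3 states the results. Section 4 discusses their limits. The Appendix contains the proofs.

## 2 Model setup and estimation method

Let $X_t\in[0,1]$, let $B$ be the backshift operator, and suppose that

$$\phi_*(B)\epsilon_t=\theta_*(B)\zeta_t .$$

Here $\phi(z)=1-\sum_{i=1}^p\phi_iz^i$ and $\theta(z)=1+\sum_{j=1}^q\theta_jz^j$, with known orders and $p+q\ge1$. Write $\vartheta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q)^\top$. It ranges over a set $\Theta$, and its true value is $\vartheta_*$. Let $\gamma_k=E\epsilon_t\epsilon_{t+k}$.

Put $\ell=\lceil\log^2n\rceil$. For $0\le k\le\ell$, call $(t,s,u)$ a *$k$-triple* if $1\le t\le n-k$, $1\le s,u\le n$, and $t,s,u$ are pairwise more than $2\ell$ apart. We estimate $\gamma_k$ by

$$\hat\gamma_k=\sum_{(t,s,u)}w_k(t,s,u)\,(Y_t-Y_s)(Y_{t+k}-Y_u), \tag{3}$$

where the sum is over $k$-triples and the weights depend only on the covariates. Set $\hat\gamma_k=0$ for $k>\ell$. Define $b_k(\vartheta)$ by

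$$\left|\phi(e^{i\omega})/\theta(e^{i\omega})\right|^2=\sum_{k\ge0}b_k(\vartheta)\cos k\omega .$$

The estimator $\hat\vartheta$ is any measurable global minimizer over $\Theta$ of $\mathcal L_n(\vartheta)=\sum_kb_k(\vartheta)\hat\gamma_k$. We use two systems of weights.

*Matched weights.* Let $H=(n^3\log n)^{-1/(2\alpha+1)}$ if $\alpha<1/4$, and $H=n^{-2}$ otherwise. A $k$-triple is *admissible* if

$$|X_t-X_s|\,|X_{t+k}-X_u|\le H. \tag{4}$$

Scan the admissible triples in lexicographic order. Keep a triple if it differs in each of its three coordinates from every triple already kept. If $m_k$ triples are kept, give each the weight $1/m_k$. If none is kept, set $\hat\gamma_k=0$.

*Grouped weights.* Sort the times by the value of $X_t$, breaking ties by time. Cut the list into consecutive groups of between $\ell^2$ and $2\ell^2$ members. For each $t\le n-k$, spread the weight $1/(n-k)$ evenly over the $k$-triples with $s$ in the group of $t$ and $u$ in the group of $t+k$. These weights do not involve $\alpha$.

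## 3 Asymptotic properties

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and TV for total variation distance. The letters $c,C$ denote positive constants that may change, and $n$ is assumed large. The strong mixing coefficient $\alpha_X(l)$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over $A\in\sigma(X_t,t\le0)$ and $A'\in\sigma(X_t,t\ge l)$. The $\beta$-mixing coefficient $\beta_X(l)$ is the total variation distance between the joint law of these two blocks and the product of their laws.

We use the following conditions.

**(A1)** $|g_0(x)-g_0(y)|\le L|x-y|^\alpha$ on $[0,1]$, where $0<\alpha\le1$ and $L>0$.

**(A2)** $\Theta$ is compact, and $\phi(z)\theta(z)\ne0$ for $|z|\le1$ and $\vartheta\in\Theta$. The true value lies in a compact set $\Theta_0\subset\operatorname{int}\Theta$ with nonempty interior. At each point of $\Theta_0$, the two polynomials have no common root, and $\deg\phi=p$ or $\deg\theta=q$.

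**(A3)** The $\zeta_t$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$, and are independent of the covariates.

**(A4)** $\sigma^2\ge1/C_\zeta$ and $E\zeta_t^4\le C_\zeta$, where $C_\zeta>3$.

**(A5)** $\{X_t\}$ is strictly stationary and $\alpha_X(l)\le2\exp(-d_1l^{d_2})$ for $l\ge1$, where $0<d_1\le\log2$ and $0<d_2<1$.

Let $\mathcal M$ be the class of models satisfying (A1)–(A5), with the sets and constants held fixed. Let $\mathcal M_\beta\subset\mathcal M$ be the subclass in which $\beta_X$ obeys the bound in (A5).

**Remark 1** Since $\alpha_X\le\beta_X$, Condition (C4) of Zheng et al. (2024) implies (A5), after lowering its constants if necessary. Condition (A5) does not require $X_t$ to have a density. The last sentence of (A2) is the usual identifiability condition.

**Theorem 1** *With matched weights, $\sup_{\mathcal M}E\|\hat\vartheta-\vartheta_*\|\le Cr_n$.*

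The next theorem shows that no estimator does better, even locally and with a well-behaved marginal design.

**Theorem 2** *Let $\vartheta^\circ$ be an interior point of $\Theta_0$. Let $\mathcal M^\circ$ consist of the models in $\mathcal M$ with Gaussian innovations, with $(\vartheta_*,\sigma^2)$ in a given neighbourhood of $(\vartheta^\circ,1)$, and with a marginal covariate density taking values in $[1/2,2]$.*

*(i) There is $c>0$ such that, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \sup_{\mathcal M^\circ}P\big(\|\tilde\vartheta-\vartheta_*\|\ge cr_n\big)\ge\frac14. \tag{5}$$

*(ii) If $\deg\phi^\circ<q$, then (5) still holds when the covariates are required to be 1-dependent.*

*(iii) For every $\vartheta^\circ$, (5) holds over $\mathcal M^\circ\cap\mathcal M_\beta$ with $r_n/\sqrt{\log n}$ in place of $r_n$.*

A 1-dependent sequence satisfies the $\beta$-mixing bound because $d_1\le\log2$. The two theorems therefore give the following.

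**Corollary 1** *For all orders $(p,q)$ and all $0<\alpha\le1$,*

$$\inf_{\tilde\vartheta}\sup_{\mathcal M}E\|\tilde\vartheta-\vartheta_*\|\asymp r_n .$$

*Over $\mathcal M_\beta$ the same holds if $p<q$. For arbitrary orders, the minimax risk over $\mathcal M_\beta$ lies between $cr_n/\sqrt{\log n}$ and $Cr_n$.*

**Remark 2** The rate has a simple informal explanation. By (4), each product in (3) has bias of order $H^\alpha$. When $\alpha<1/4$, the region $\{xy\le H,\ 0\le x,y\le1/n\}$ has area of order $H\log n$, so about $n^3H\log n$ triples are available. Equating $H^\alpha$ with $(n^3H\log n)^{-1/2}$ gives (2). The logarithm is gained by constraining the product of the two distances instead of each distance separately.

**Remark 3** Serial dependence of the covariates is responsible for the exponent. Suppose that (A1)–(A4) hold with $\alpha<1/4$, and that the $X_t$ are i.i.d. with a density in $[1/2,2]$. Then the polynomially faster rate $n^{-4\alpha/(4\alpha+1)}$ is attainable. This is a routine extension of the close-pair variance estimators cited in Section 1, and it is verified in Appendix A.

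For the last result, define

$$Q_t=\big(\phi_*^{-1}(B)\zeta_{t-1},\dots,\phi_*^{-1}(B)\zeta_{t-p},\ \theta_*^{-1}(B)\zeta_{t-1},\dots,\theta_*^{-1}(B)\zeta_{t-q}\big)^\top,\qquad\Sigma=EQ_tQ_t^\top .$$

**Theorem 3** *Suppose that (A1)–(A3) hold with $\alpha>1/4$, and fix the law of the errors. With grouped weights,*

$$\sqrt n(\hat\vartheta-\vartheta_*)=\Sigma^{-1}n^{-1/2}\sum_{t=1}^n\zeta_tQ_t+o_p(1)\ \to_d\ N(0,\sigma^2\Sigma^{-1}).$$

*The remainder is uniform over $g_0$ satisfying (A1) and over all laws of $(X_1,\dots,X_n)$ on $[0,1]^n$, including deterministic designs.*

This is the limit law in Theorem 2 of Zheng et al. (2024). Theorem 3 covers, for example, the $t_3$ innovations used in their simulations, which lie outside their moment condition.

## 4 Concluding remarks

Under (A1)–(A5), an unknown mean function does not affect the rate for the ARMA parameters when $\alpha\ge1/4$. Below that value the rate is $(n^3\log n)^{-\alpha/(2\alpha+1)}$, which is slower than the rate available with independent covariates.

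Some questions remain open. The matched weights use $\alpha$, and we have not studied adaptation. We do not determine the optimal constant at $\alpha=1/4$. Over $\mathcal M_\beta$ with $p\ge q$, our general bounds differ by a factor $\sqrt{\log n}$. Finally, the least favourable designs depend on $n$, and we bound only their marginal densities uniformly. Theorem 2 does not address classes that also restrict the joint densities.

## Appendix

### A. The main propositions and proofs of the theorems

Write $\theta(z)/\phi(z)=\sum\psi_jz^j$ and $\phi(z)/\theta(z)=\sum\pi_jz^j$. By (A2) and Cauchy's estimates, there is $\lambda\in(0,1)$ such that $\psi_k$, $\pi_k$, $b_k$ and $\gamma_k/\sigma^2$, together with their first two derivatives in $\vartheta$, are bounded by $C\lambda^k$ on $\Theta$. Let

$$\mathcal L(\vartheta)=\sum_kb_k(\vartheta)\gamma_k=\operatorname{Var}\{\theta^{-1}(B)\phi(B)\epsilon_t\}.$$

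The theorems rest on three propositions, which are proved in Appendix B.

**Proposition 1** *Under (A2) and (A3), uniformly in $\vartheta_*\in\Theta_0$ and $\vartheta\in\Theta$,*

$$\mathcal L(\vartheta)-\mathcal L(\vartheta_*)\ge c\sigma^2\|\vartheta-\vartheta_*\|^2,\qquad\|\hat\vartheta-\vartheta_*\|\le C\sigma^{-2}\sum_{k\ge0}\lambda^k|\hat\gamma_k-\gamma_k|.$$

**Proposition 2** *Under (A5), $E\min(1,m_k^{-1/2})\le Cr_n$, uniformly in $0\le k\le\ell$ and in the law of the covariates.*

**Proposition 3** *Let $\alpha<1/4$ and $\tau\in\{1,(\log n)^{-1/2}\}$. Let $\Gamma^\pm=(\gamma^\pm_{|t-s|})$ be $n\times n$ covariance matrices with eigenvalues at least $c_1>0$, such that*

$$\gamma_0^+=\gamma_0^-,\qquad|\gamma_k^+-\gamma_k^-|\le c_0\tau r_n\lambda^k\quad(k\ge1).$$

*If $c_0$ is small enough, depending only on $\alpha,L,\lambda,c_1,d_1,d_2$, then for large $n$ there is a random element $G$ with finitely many values and the following properties.*

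*(i) Each value of $G$ determines two functions $g^\pm$ satisfying (A1), and a covariate law satisfying (A5) with marginal density in $[1/2,2]$.*

*(ii) Generate (1) from this covariate law, the mean $g^\pm$, and an independent $N(0,\Gamma^\pm)$ error vector. After averaging over $G$, the two laws of the data are within total variation distance $1/2$.*

*(iii) If $\tau=(\log n)^{-1/2}$, the bound in (A5) also holds for $\beta_X$. If $\gamma_k^+=\gamma_k^-$ for all $k\ge2$, the covariates can be taken 1-dependent.*

For the upper bounds we condition on the covariates. Put $\Delta_1=g_0(X_t)-g_0(X_s)$ and $\Delta_2=g_0(X_{t+k})-g_0(X_u)$. Expanding (3) gives

$$\hat\gamma_k=\sum w_k\,\epsilon_t\epsilon_{t+k}+\epsilon^\top A\epsilon+v^\top\epsilon+\sum w_k\,\Delta_1\Delta_2, \tag{6}$$

where

$$\epsilon^\top A\epsilon=\sum w_k(\epsilon_s\epsilon_u-\epsilon_t\epsilon_u-\epsilon_s\epsilon_{t+k}),\qquad v^\top\epsilon=\sum w_k\{\Delta_1(\epsilon_{t+k}-\epsilon_u)+\Delta_2(\epsilon_t-\epsilon_s)\}.$$

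The matrix $A$ vanishes within distance $\ell$ of its diagonal, and its absolute entries sum to at most 3. Lemma 1 in Appendix B therefore applies to it.

**Proof of Theorem 1:** We may assume $\alpha\le1/4$, since (A1) remains true when $\alpha$ is lowered. Suppose $m_k\ge1$. No two kept triples share a coordinate, so

$$\|A\|_F\le3m_k^{-1/2},\qquad\|v\|\le4Lm_k^{-1/2}.$$

By (4), the last term of (6) is at most $L^2H^\alpha=L^2r_n$ in absolute value. Next,

$$\operatorname{Cov}(\epsilon_0\epsilon_k,\epsilon_j\epsilon_{j+k})=\gamma_j^2+\gamma_{j+k}\gamma_{j-k}+(E\zeta_0^4-3\sigma^4)\sum_i\psi_i\psi_{i+k}\psi_{i+j}\psi_{i+j+k}.$$

This is absolutely summable in $j$, uniformly in $k$. Hence the first term of (6) has mean $\gamma_k$ and variance at most $C/m_k$.

If $m_k=0$, the error is $|\gamma_k|\le C$. In either case Lemma 1 gives

$$E\big(|\hat\gamma_k-\gamma_k|\mid X\big)\le C\{\min(1,m_k^{-1/2})+r_n+\lambda^\ell\},\qquad k\le\ell.$$

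The lags $k>\ell$ contribute $O(\lambda^\ell)=o(r_n)$ to the sum in Proposition 1. Propositions 1 and 2 now give the result. □

**Proof of Theorem 2:** For the minus sign take the parameters $(\vartheta^\circ,1)$. For the plus sign move the first coordinate of $\vartheta^\circ$ by $\delta$, and choose the innovation variance so that $\gamma_0^+=\gamma_0^-$. Then $|\gamma_k^+-\gamma_k^-|\le C\delta\lambda^k$. The spectral densities are bounded below, and hence so are the eigenvalues of $\Gamma^\pm$.

Let $\delta$ be a small multiple of $\tau r_n$, with $\tau=1$ for (i) and $\tau=(\log n)^{-1/2}$ for (iii). If $\alpha<1/4$, Proposition 3 supplies two mixtures of permitted models within total variation distance $1/2$. If $\alpha\ge1/4$, take $g_0=0$ and i.i.d. uniform covariates. Lemma 2(ii) then bounds the distance by $C\delta\sqrt n\le1/2$.

Any estimator defines a test, which selects the nearer of $\vartheta^+$ and $\vartheta^-$. The two error probabilities of this test sum to at least $1/2$. Under one of the mixtures, and hence under one of its components, the estimation error is therefore at least $\|\vartheta^+-\vartheta^-\|/2$ with probability at least $1/4$. This proves (i) and (iii).

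For (ii) we choose the alternative differently. The map $(\theta,\sigma^2)\mapsto\sigma^2|\theta(e^{i\omega})|^2$, into the cosine polynomials of degree at most $q$, has an invertible derivative at $(\theta^\circ,1)$. Indeed, a null vector satisfies $\dot\sigma^2+2\operatorname{Re}(\dot\theta/\theta^\circ)=0$ on the unit circle. Since $\dot\theta/\theta^\circ$ is analytic on the closed disc and vanishes at zero, both components are zero.

As $\deg\phi^\circ<q$, the inverse function theorem gives $(\theta^+,\sigma_+^2)$ within $C\delta$ of $(\theta^\circ,1)$ such that

$$\sigma_+^2|\theta^+(e^{i\omega})|^2=|\theta^\circ(e^{i\omega})|^2+2\delta\cos\omega\,|\phi^\circ(e^{i\omega})|^2.$$

Keep $\phi^+=\phi^\circ$. Then $\gamma_1$ changes by $\delta$, and every other autocovariance is unchanged. Since $\gamma_1/\gamma_0$ is a smooth function of $\vartheta$, we have $\|\vartheta^+-\vartheta^\circ\|\ge c\delta$. Now repeat the argument above with $\tau=1$, using Proposition 3(iii). □

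**Proof of Theorem 3:** We may assume $1/4<\alpha\le1/2$. Let $\Pi$ be the orthogonal projection that averages within groups. Let $S_k$ be the $n\times n$ matrix with ones in the positions $(t,t+k)$ and zeros elsewhere.

For each $t$, the separation requirement excludes at most a fraction $3(4\ell+1)/\ell^2\le1/2$ of the pairs $(s,u)$. Hence, entrywise,

$$|A|\le Cn^{-1}(\Pi S_k\Pi+S_k\Pi+\Pi S_k).$$

Since $\|\Pi\|_F^2\le n/\ell^2$, it follows that $\|A\|_F\le Cn^{-1/2}/\ell$.

Let $\bar\Delta_t$ be the oscillation of $g_0$ over the covariates in the group of $t$. The diameters of the groups sum to at most one, so Jensen's inequality gives $\|\bar\Delta\|^2\le L^2n(2\ell^2/n)^{2\alpha}$. The last term of (6) is at most $\|\bar\Delta\|^2/(n-k)=o(n^{-1/2})$ in absolute value. Also $|v|\le Cn^{-1}(I+\Pi)(S_k+S_k^\top)\bar\Delta$ entrywise, so $\|v\|=o(n^{-1/2})$.

Put $\tilde\gamma_k=n^{-1}\sum_{t=1}^{n-k}\epsilon_t\epsilon_{t+k}$. Replacing the divisor $n-k$ by $n$ costs $O(\ell/n)$ in mean. Lemma 1 thus yields, uniformly in $g_0$ and the design,

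$$E\sum_{k\ge0}\lambda^k|\hat\gamma_k-\tilde\gamma_k|=o(n^{-1/2}). \tag{7}$$

By the ergodic theorem, $\tilde\gamma_k\to\gamma_k$ in $L^1$, and $E|\tilde\gamma_k|\le\gamma_0$. Hence $\sum\lambda^k|\hat\gamma_k-\gamma_k|\to_p0$. It follows that $\hat\vartheta\to_p\vartheta_*$, and that $\nabla^2\mathcal L_n\to_p\nabla^2\mathcal L$ uniformly on $\Theta$. Differentiation gives $\nabla^2\mathcal L(\vartheta_*)=2\Sigma$, which is positive definite by Proposition 1.

Let $\tilde\zeta_t(\vartheta)=\sum_j\pi_j(\vartheta)\epsilon_{t-j}1\{1\le t-j\le n\}$. Then

$$\sum_kb_k(\vartheta)\tilde\gamma_k=n^{-1}\sum_{t\ge1}\tilde\zeta_t(\vartheta)^2.$$

At $\vartheta_*$, the pair $(\tilde\zeta_t,-\nabla\tilde\zeta_t)$ is within $C\lambda^t$ of $(\zeta_t,Q_t)$ in $L^2$ for $t\le n$. Its $L^2$ norm is at most $C\lambda^{t-n}$ for $t>n$. Together with (7), this gives

$$\nabla\mathcal L_n(\vartheta_*)=-2n^{-1}\sum_{t=1}^n\zeta_tQ_t+o_p(n^{-1/2}).$$

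The $\zeta_tQ_t$ are stationary ergodic martingale differences with finite covariance $\sigma^2\Sigma$. Their normalized sum therefore converges to $N(0,\sigma^2\Sigma)$ (Billingsley 1961). With probability tending to one, $\nabla\mathcal L_n(\hat\vartheta)=0$. Expanding this equation about $\vartheta_*$ completes the proof. □

**Proof of Remark 3:** Let $n_0=\lfloor n/6\rfloor$. For $1\le k\le\ell$, give equal weights to the triples $(t,t+2n_0,t+4n_0)$, $1\le t\le n_0$. The terms $\Delta_1\Delta_2$ are bounded and centred, and each is independent of all but two of the others. The other terms of (6) are bounded as in Theorem 1. Thus $E|\hat\gamma_k-\gamma_k|\le Cn^{-1/2}$.

For $k=0$, cut $[0,1]$ into equal intervals of length $h\asymp n^{-2/(4\alpha+1)}$. From each interval visited at some $t\le n_0$ and at some $s\in(2n_0,3n_0]$, select one such pair. Average $(Y_t-Y_s)^2/2$ over the $m$ selected pairs.

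The selection indicators of different intervals are negatively correlated, so $\operatorname{Var}m\le Em\asymp n^2h$. Expanding the square and applying the bounds used for Theorem 1 gives the conditional mean error $C\{\min(1,m^{-1/2})+h^{2\alpha}\}$. Chebyshev's inequality and Proposition 1 give the stated rate. □

### B. Preliminary lemmas and proofs of the propositions

**Lemma 1** *Assume (A2) and (A3). For a fixed vector $v$, $E|v^\top\epsilon|\le C\sigma\|v\|$. If a fixed matrix $A$ has $A_{ts}=0$ for $|t-s|\le\ell$ and $\sum|A_{ts}|\le3$, then $E|\epsilon^\top A\epsilon|\le C\sigma^2(\|A\|_F+\lambda^\ell)$.*

*Proof.* The first bound holds because the spectral density is bounded. For the second, replace $\epsilon_t$ by $\sum_{j=0}^\ell\psi_j\zeta_{t-j}=(\Psi\zeta)_t$. This changes the quadratic form by at most $C\sigma^2\lambda^\ell$ in $L^1$. The matrix $\Psi$ has bounded operator norm, and $\Psi^\top A\Psi$ has zero diagonal. The new form therefore has second moment at most $2\sigma^4\|\Psi^\top A\Psi\|_F^2\le C\sigma^4\|A\|_F^2$. □

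**Lemma 2** *Let $\Omega,\Omega'$ be covariance matrices with eigenvalues at least $c_1>0$. The constants below do not depend on the dimension.*

*(i) Let $Z\sim N(0,\Omega)$ be independent of random vectors $\xi,\xi'$ whose mixed moments agree up to total degree $D$. Then $\mathrm{TV}(Z+\xi,Z+\xi')\le C(E\|\xi\|^{D+1}+E\|\xi'\|^{D+1})$.*

*(ii) $\mathrm{TV}\{N(0,\Omega),N(0,\Omega')\}\le C\|\Omega-\Omega'\|_F$.*

*Proof.* (i) Let $\varphi$ be the density of $Z$, and expand $s\mapsto\varphi(y-s\xi)$ to order $D$ at zero. The Taylor polynomials for $\xi$ and $\xi'$ have equal expectations. After whitening and rotation, the derivative of order $D+1$ is seen to have $L^1(dy)$ norm $C_D\|\Omega^{-1/2}\xi\|^{D+1}$. This bounds the remainder.

(ii) The two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}\{\Omega^{-1}(\Omega-\Omega')\Omega'^{-1}(\Omega-\Omega')\}$. Apply Pinsker's inequality. □

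#### B.1 Proof of Proposition 1

The function $\phi\theta_*/(\theta\phi_*)$ is analytic on the closed disc and equals one at zero. Hence

$$\mathcal L(\vartheta)-\mathcal L(\vartheta_*)=\frac{\sigma^2}{2\pi}\int_{-\pi}^\pi\left|\frac{(\phi-\phi_*)\theta_*-(\theta-\theta_*)\phi_*}{\theta\phi_*}(e^{i\omega})\right|^2d\omega .$$

The denominator is bounded, and the numerator is linear in $\vartheta-\vartheta_*$. If the numerator vanishes identically, coprimality gives $\phi-\phi_*=w\phi_*$ and $\theta-\theta_*=w\theta_*$ for a polynomial $w$. The degree condition makes $w$ constant, and $w(0)=0$. The linear map is thus injective, and compactness of $\Theta_0$ gives the first claim.

A ball of fixed radius about $\vartheta_*$ lies in $\Theta$. Using the derivative bound inside this ball and the uniform bound outside it, we get $|b_k(\vartheta)-b_k(\vartheta_*)|\le C\lambda^k\|\vartheta-\vartheta_*\|$. Since $\mathcal L_n(\hat\vartheta)\le\mathcal L_n(\vartheta_*)$,

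$$c\sigma^2\|\hat\vartheta-\vartheta_*\|^2\le\sum_k\{b_k(\hat\vartheta)-b_k(\vartheta_*)\}(\gamma_k-\hat\gamma_k)\le C\|\hat\vartheta-\vartheta_*\|\sum_k\lambda^k|\hat\gamma_k-\gamma_k|.\qquad\square$$

#### B.2 Proof of Proposition 2

*Step 1: reduction to uniform marginals.* Let $F$ be the distribution function of $X_t$. Using independent auxiliary variables, choose $U_t$ uniformly in $[F(X_t-),F(X_t)]$. Then $U_t$ is uniform on $(0,1)$, $X_t=F^{-1}(U_t)$ almost surely, and $\{U_t\}$ satisfies (A5).

Let $\mathcal E$ be the set of points $x$ such that $F^{-1}$ oscillates by at most $16|J|$ on every dyadic interval $J\ni x$. The maximal dyadic intervals violating this bound are disjoint, and their oscillations sum to at most one. Thus $\mathcal E$ has measure at least $15/16$.

*Step 2: regular times.* Put $i_0=\lceil\log_2n\rceil$, and call the dyadic intervals of length $2^{-i_0}$ *cells*. Let $\ell_1=\lceil(\log n)^{2/d_2}\rceil\ge\ell$. Let $R_t$ count the times $s$ with $|s-t|\le\ell_1$ for which $U_s$ lies in the cell of $U_t$.

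For $1\le l\le\ell_1$, take the dyadic partition into $J\in[l^2,2l^2)$ intervals. It is coarser than the cells. So $U_0$ and $U_l$ share a cell with probability at most

$$J\{J^{-2}+\alpha_X(l)\}\le l^{-2}+2l^2\alpha_X(l).$$

This is summable in $l$. Hence $ER_t\le C$, and there is a constant $R$ with $P(R_t>R)\le1/16$.

Call $t$ *regular* if $U_t\in\mathcal E$ and $R_t\le R$. A time fails to be regular with probability at most $1/8$. Among any $\ell_1+1$ consecutive times, at most $R$ are regular and have their $U$-value in a given cell. Among any $8\ell_1+1$ consecutive times there are thus at most $8R$ such times.

*Step 3: decoupling.* Let $M_1=\lceil\log_2(256/H)\rceil$. The *mark* of $t$ records whether $t$ is regular, and which dyadic interval of length $2^{-M_1}$ contains $U_t$. A mark takes $O(n^4)$ values and depends only on $U_{t-\ell_1},\dots,U_{t+\ell_1}$.

Take at most eight times and split them into clusters at every gap of length at least $3\ell_1$. Apply the mixing inequality at each gap and sum over the values of the marks. Since $\alpha_X(\ell_1)\le2e^{-d_1\log^2n}$, the joint law of the marks is within $O(n^{-20})$, in total variation, of the product of its cluster laws. Each use of independence below carries this error, which is negligible in sums of at most $n^6$ terms.

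*Step 4: the first moment.* Let $n_0=\lfloor n/6\rfloor$ and $T_b=\{(2b-2)n_0+1,\dots,(2b-1)n_0\}$ for $b=1,2,3$. Let $\operatorname{lev}(x,y)$ be the largest $i$ such that $x$ and $y$ share a dyadic interval of length $2^{-i}$, with the value $\infty$ if $x=y$. If one argument is fixed and the other is uniform, the level equals $i$ with probability $2^{-i-1}$.

For $e=(t,s,u)\in T_1\times T_2\times T_3$, let $J_e$ be the indicator that $\operatorname{lev}(U_t,U_s)$ and $\operatorname{lev}(U_{t+k},U_u)$ are both at least $i_0$ and sum to $M_1$. Let

$$I_e=J_e\,1\{t,\ t+k,\ s,\ u\text{ are regular}\}.$$

Both indicators are functions of the marks. If $I_e=1$, the product in (4) is at most $256\cdot2^{-M_1}\le H$, so $e$ is admissible.

Treat the three coordinates as independent. Given the marks attached to any one of them, $J_e$ has conditional mean

$$p_0=(M_1-2i_0+1)2^{-M_1-2}.$$

For example, given the mark of $s$, integrate over $U_u$ first and then over $U_t$. Each of the four regularity requirements therefore removes at most $p_0/8$. Up to the decoupling error, $p_0/2\le EI_e\le p_0$.

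The factor $M_1-2i_0+1$ is of order $\log n$ if $\alpha<1/4$, and is positive and bounded otherwise. In both cases $\bar N:=n_0^3p_0\asymp r_n^{-2}$. Thus $N_1=\sum_eI_e$ has mean at least $\bar N/3$.

*Step 5: the second moment.* Fix $e$, a position $b\in\{1,2,3\}$ and a value $v\in T_b$. We claim that

$$E\Big[I_e\sum_{e':\,e'_b=v}I_{e'}\Big]\le(8R+1)^2EI_e+O(n^{-10}). \tag{8}$$

Choose the other two coordinates of $e'=(t',s',u')$ one at a time, beginning with $t'$ if $b\ne1$. For $I_{e'}=1$, each new coordinate must meet the following requirement. A specified time attached to it ($t'$, $t'+k$, $s'$ or $u'$) must be regular, and its $U$-value must lie in a cell determined by the coordinates already chosen. Discard all other requirements.

Now sum over the last coordinate. By Step 2, the values within $4\ell_1$ of the corresponding coordinate of $e$ contribute at most $8R$ on every sample path. For any other value, the relevant mark is independent of all the marks used so far, and it falls in the required cell with probability at most $1/n$. The sum thus costs a factor of at most $8R+1$. Repeating this for the preceding coordinate proves (8).

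Let $N_2=\sum I_eI_{e'}$, summed over the ordered pairs that share a coordinate, including $e=e'$. By (8), $EN_2\le C\bar N$. If all three coordinates of $e$ and $e'$ differ by more than $4\ell_1$, the two indicators decouple. So (8) also gives $\operatorname{Var}N_1\le C\ell_1\bar N$.

*Step 6: conclusion.* By Turán's theorem, a graph with $N_1$ vertices and average degree $d$ has an independent set of size at least $N_1/(d+1)$. Hence there are at least $N_1^2/N_2$ admissible triples of which no two share a coordinate.

Each of them shares a coordinate with some triple kept by the scan, and a kept triple can account for at most three of them. Thus $m_k\ge N_1^2/(3N_2)$, and

$$E\min(1,m_k^{-1/2})\le P(N_1<\bar N/4)+\frac{4}{\bar N}E(3N_2)^{1/2}\le\frac{C\ell_1}{\bar N}+\frac C{\bar N^{1/2}}\le Cr_n.\qquad\square$$

#### B.3 Proof of Proposition 3

We construct random functions $g_1,g_2$ and set $g^\pm=g_1\pm g_2$. The covariate law will be the same under both signs. The aim is to make the covariance of $g_1(X_t)$ and $g_2(X_{t+k})$, given the covariates, close to

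$$\delta_k=(\gamma_k^--\gamma_k^+)/2.$$

Put $\kappa=(1-4\alpha)/(2\alpha+1)\in(0,1)$, so that $n^2H\le n^{-\kappa}$. Fix $m_0=\lceil2/\kappa\rceil$ and $D=\lceil1/\alpha\rceil$. A small constant $\eta>0$ is chosen next, and $c_0$ is chosen last.

*Step 1: scales and kernels.* Let $N=\lceil n\log n\rceil$ and $h_i=2^{-i}/N$ for $i\ge0$. Let $M$ be the least integer with $h_0h_M\le H$. Then $M\asymp\log n$, and

$$H/2<h_ih_j\le2H\qquad\text{when }i+j\in\{M-1,M\}.$$

For $e\in\{0,1\}$, let $\mathcal P_{i,e}$ be the partition of $[0,1]$ induced by the intervals $[(m+e/2)h_i,(m+1+e/2)h_i)$, $m\in\mathbb Z$. Define

$$\Lambda_{i,e}(x)=2\operatorname{dist}(x/h_i-e/2,\mathbb Z).$$

This function vanishes at the endpoints of those intervals, and $\Lambda_{i,0}+\Lambda_{i,1}=1$.

Let $\mu$ be the Gauss–Hermite quadrature law with $D+1$ nodes. It has the standard normal moments up to order $2D+1$. The normalized Hermite polynomials $\chi_0,\dots,\chi_D$ therefore form an orthonormal basis of $L^2(\mu)$. On the support of $\mu$, put

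$$K_\rho(x,y)=\sum_{l=0}^D\rho^l\chi_l(x)\chi_l(y).$$

For small $\rho\ge0$ we have $|K_\rho-1|\le C\rho$, so $K_\rho$ is a symmetric transition density with respect to $\mu$. Orthonormality gives three further facts:

- The composition of $K_\rho$ and $K_{\rho'}$ is $K_{\rho\rho'}$.
- A pair with joint density $K_\rho$ has correlation and maximal correlation $\rho$, and $\iint K_\rho^2\,d\mu\,d\mu\le1+2\rho^2$.
- On polynomials of degree at most $D$, $K_\rho$ acts exactly as the standard Gaussian transition with correlation $\rho$.

*Step 2: the mean functions.* A *channel* is an index $a=(k,i,j,e,e',\nu)$ with

$$1\le k\le\ell,\quad i,j\ge0,\quad i+j\in\{M-1,M\},\quad e,e'\in\{0,1\},\quad1\le\nu\le m_0.$$

If $\delta_k=0$ for all $k\ge2$, we use only the channels with $k=1$.

For each channel, attach labels with law $\mu$ to the intervals of $\mathcal P_{i,e}$ (the *left* intervals) and, separately, to those of $\mathcal P_{j,e'}$ (the *right* intervals). All labels are independent, and $G$ is their collection. Let $V_a(x)$ and $V'_a(x)$ be the left and right labels at $x$.

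Put $\eta_k=\eta\lambda^{k/6}$ and $\rho_a=\tau\eta_k^3/\nu$. Solve the Vandermonde system

$$\sum_{\nu=1}^{m_0}y_\nu\nu^{-d}=1\{d=1\},\qquad d=1,3,\dots,2m_0-1. \tag{9}$$

Define $z_a\ge0$ and $s_a\in\{-1,1\}$ by

$$s_az_a^2(h_ih_j)^\alpha\,\tau\eta_k^3=(-1)^{M-i-j}y_\nu\delta_k. \tag{10}$$

Since $H^\alpha=r_n$, we have $z_a\le C_\eta c_0^{1/2}\lambda^{k/4}$. Set

$$g_1=\sum_az_ah_i^\alpha\Lambda_{i,e}V_a,\qquad g_2=\sum_as_az_ah_j^\alpha\Lambda_{j,e'}V'_a .$$

Each $\Lambda_{i,e}V_a$ is bounded by $C$ and is Lipschitz with constant $C/h_i$. For a given lag, at most $8m_0$ channels have a given left level, and the same holds on the right. Hence

$$|g^\pm(x)-g^\pm(y)|\le C_\eta c_0^{1/2}\sum_{i\ge0}h_i^\alpha\min(1,|x-y|/h_i)\le C'_\eta c_0^{1/2}|x-y|^\alpha .$$

For small $c_0$, (A1) holds for every value of $G$.

*Step 3: the covariates.* Independently of $G$, take independent pairs $(W_{a,t},W'_{a,t+k})$, indexed by the channels and by $t\in\mathbb Z$. Each pair has density $K_{\tau\eta_k/\nu}$ with respect to $\mu\otimes\mu$. Put

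$$f_t(x)=\prod_aK_{\eta_k}\{W_{a,t},V_a(x)\}\,K_{\eta_k}\{W'_{a,t},V'_a(x)\},\qquad Z_t=\int_0^1f_t(x)\,dx.$$

Given $G$ and these pairs, draw the $X_t$ independently with densities $f_t/Z_t$. Call the resulting joint law $\mathbb P$.

Given $G$, $X_t$ is a fixed function of $(W_{a,t},W'_{a,t})_a$ and an independent uniform variable. The process is therefore stationary. A pair links the times $t\le0$ to the times $t\ge l$ only if $k\ge l$, and each such channel has at most $k$ linking pairs.

The maximal correlation between the two sides of a family of independent pairs is the supremum of the individual maximal correlations (the Csáki–Fischer theorem; see Bradley 2005, Theorem 5.1). Thus, given $G$, $\alpha_X(l)\le\eta\lambda^{l/6}$.

The chi-square divergence of the linking pairs from independence is at most $\exp(C\tau^2M\sum_{k\ge l}k\eta_k^2)-1$. If $\tau=(\log n)^{-1/2}$, this gives $\beta_X(l)\le C\eta\,l^{1/2}\lambda^{l/6}$. Since $d_2<1$, both mixing bounds are below $2\exp(-d_1l^{d_2})$ for all $l$ when $\eta$ is small. If only $k=1$ is used, the process is 1-dependent.

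*Step 4: the normalizing constants.* We have $E\{f_t(x)\mid G\}=1$. For $s<t$,

$$E\{f_s(x)f_t(y)\mid G\}=\prod_{a:\,k=t-s}K_{\rho_a}\{V_a(x),V'_a(y)\},$$

and this has mean one. So the $Z_t$ have mean one and are uncorrelated. Also

$$E\{f_t(x)f_t(y)\mid G\}=\prod_aK_{\eta_k^2}\{V_a(x),V_a(y)\}\,K_{\eta_k^2}\{V'_a(x),V'_a(y)\}.$$

These factors are independent. Each has mean one unless $x$ and $y$ lie in the same interval of its partition, in which case its mean is at most $1+2\eta_k^2$.

The product therefore has mean one if $|x-y|>h_0$. If $h_{i+1}<|x-y|\le h_i$, its mean is at most $e^{C\eta^2(i+1)}\le(3/2)^{i+1}$ for small $\eta$. Thus

$$\operatorname{Var}Z_t\le\sum_{i\ge0}2h_i(3/2)^{i+1}=12/N. \tag{11}$$

Since $n/N\to0$, both $\sum_{t=1}^n(Z_t-1)$ and $\sum_{t=1}^n(Z_t-1)^2$ tend to zero in probability. Consequently $\prod_{t=1}^nZ_t\to1$ in $\mathbb P$-probability.

*Step 5: the marginal density.* Given $G$, the density of $X_t$ is $f_G(x)=E\{f_0(x)/Z_0\mid G\}$. The reverse triangle inequality in $L^2$ and (11) give

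$$E\int(\sqrt{f_G}-1)^2\le E\int\big(\sqrt{f_0/Z_0}-\sqrt{f_0}\big)^2=E(1-\sqrt{Z_0})^2\le12/N.$$

Let $\bar f$ be $f_G$ truncated to $[2/3,4/3]$, and let $f^*=\bar f/\int\bar f$. Then $1/2\le f^*\le2$. Since $|f_G-\bar f|\le C(\sqrt{f_G}-1)^2$, we have $E\int|f^*-f_G|\le C/N$.

Pass each $X_t$, independently, through a maximal coupling from $f_G$ to $f^*$. This preserves stationarity and all the bounds of Step 3. The new covariate law satisfies parts (i) and (iii) of the proposition. The probability that any of $X_1,\dots,X_n$ changes is $O(n/N)=o(1)$. It therefore suffices to bound the total variation distance for the unmodified covariates.

*Step 6: the sample generates forests.* For each channel, form a bipartite multigraph on its left and right intervals. For $1\le t\le n-k$, edge $t$ joins the left interval containing $X_t$ to the right interval containing $X_{t+k}$. This graph does not depend on $\nu$.

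Let $\mathcal F$ be the event that none of these graphs contains a cycle (double edges included) or a path with $2m_0+1$ edges. We show that $\mathbb P(\mathcal F)\to1$. It suffices to exclude such paths and cycles with $2v$ edges, $1\le v\le m_0$. For a path put $v=m_0$.

First suppose that the $X_t$ are i.i.d. uniform. Let $T$ be the set of edge indices of a proposed cycle or path. The pattern imposes $v$ *left constraints* $|X_t-X_{t'}|\le h_i$ on disjoint pairs from $T$. It also imposes $v$ *right constraints*, with bound $h_j$, on disjoint pairs from $T+k$.

Suppose that $T$ consists of $b$ maximal runs of the form $t,t+k,t+2k,\dots$. There are $O(n^b)$ such patterns. Assume $h_j\le h_i$; the other case is symmetric. Retain all the right constraints, and those left constraints that involve one of the $b$ times in $T\setminus(T+k)$.

Let $v'\le v$ be the number of retained left constraints. Then $b\le2v'$ for a cycle, and $b\le2v'+1$ for a path. Each retained left constraint contains a variable that occurs in no other constraint. The probability of the pattern is therefore at most

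$$(2h_i)^{v'}(2h_j)^v\le CH^{v'}H^{(v-v')/2}.$$

Now $n^2H\le n^{-\kappa}$ and $H^{1/2}\le n^{-\kappa}$. So the expected number of cycles of length $2v$ is $O(n^{-\kappa v})$, and the expected number of paths is $O(n^{1-\kappa m_0})=O(n^{-1})$.

Under $\mathbb P$ we have $|\log f_t|\le C\eta M$. Hence $f_t/Z_t\le n^{C_1\eta}$, where $C_1$ does not depend on $\eta$. A pattern involves at most $4m_0+2$ covariates, and there are $O(\ell M)$ channels. By conditional independence,

$$\mathbb P(\mathcal F^c)\le C\ell M\,n^{(4m_0+2)C_1\eta-\kappa},$$

which tends to zero for small $\eta$. We now fix $\eta$.

*Step 7: a change of measure.* Let $\Xi=1_{\mathcal F}\prod_{t=1}^nZ_t$ and $d\mathbb Q=\Xi\,d\mathbb P$. Integrate out the variables $W,W'$. With respect to the product of the prior law of $G$ and Lebesgue measure, the $\mathbb Q$-density of $(G,X_1,\dots,X_n)$ is

$$1_{\mathcal F}\prod_a\prod_{t=1}^{n-k}K_{\rho_a}\{V_a(X_t),V'_a(X_{t+k})\}. \tag{12}$$

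On a forest, the product integrates to one over the labels, as is seen by removing leaves one at a time. The covariate marginal of $\mathbb Q$ is thus Lebesgue measure restricted to $\mathcal F$. In particular $E\Xi\le1$.

By Steps 4 and 6, $\Xi\to1$ in probability. Hence $E|\Xi-1|\le2E(1-\Xi)_+\to0$, and we may replace $\mathbb P$ by $\mathbb Q$.

Condition on covariates in $\mathcal F$. By (12), the labels on different trees and in different channels are independent. On each tree they form a stationary Markov chain with transition $K_{\rho_a}$. They are centred, and labels at graph distance $d$ have covariance $\rho_a^d$.

*Step 8: Gaussian replacement.* On each tree, the labels have the same mixed moments up to total degree $D$ as the Gaussian Markov chain with these covariances. To see this, integrate out one leaf at a time. By Step 1, each integration produces the same polynomial under both laws and does not increase the total degree. At the last vertex the moments agree by the choice of $\mu$.

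Cover $[0,1]$ by $N$ overlapping intervals of length $2h_0$. Under Lebesgue measure, the probability that some interval of length $h_0$ contains more than $\log n$ covariates is at most $N(2nh_0)^l/l!$, with $l=\lceil\log n\rceil$. This tends to zero. Outside this event, each tree involves at most $(\log n)^{2m_0+2}$ observations, because its diameter is at most $2m_0$.

The contribution $\xi$ of one tree to the vector $(g^\pm(X_t))_{t\le n}$ therefore satisfies

$$E\|\xi\|^{D+1}\le n^{-\alpha(D+1)}(\log n)^C,$$

and so does its Gaussian version. At most $2n$ trees contribute in each channel.

Replace the trees by their Gaussian versions one at a time, applying Lemma 2(i) with $Z=\epsilon$. The total change in the conditional law of $Y$ is at most $n^{1-\alpha(D+1)}(\log n)^C=o(1)$ in total variation.

*Step 9: cancellation across scales.* After this replacement, $Y$ is conditionally centred Gaussian with covariance

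$$\Omega^\pm=\Gamma^\pm+\Omega_{11}+\Omega_{22}\pm(\Omega_{12}+\Omega_{12}^\top).$$

Here $\Omega_{bb'}$ has entries $\operatorname{Cov}_{\mathbb Q}\{g_b(X_t),g_{b'}(X_s)\mid X\}$, and does not depend on the sign. Put $\Delta=\sum_{k=1}^\ell\delta_kS_k$, with $S_k$ as in the proof of Theorem 3. The lags beyond $\ell$ contribute $O(\sqrt n\lambda^\ell)$ in Frobenius norm, so

$$\|\Omega^+-\Omega^-\|_F\le4\|\Omega_{12}-\Delta\|_F+o(1). \tag{13}$$

In channel $a$, let $d$ be the distance from the left interval containing $X_t$ to the right interval containing $X_s$. If they are not connected, the channel contributes nothing to $\Omega_{12}(t,s)$. Otherwise $d$ is odd and at most $2m_0-1$, and by (10) the contribution is

$$(-1)^{M-i-j}\delta_k\,(\tau\eta_k^3)^{d-1}\,y_\nu\nu^{-d}\,\Lambda_{i,e}(X_t)\Lambda_{j,e'}(X_s).$$

By (9), summing over $\nu$ leaves only $d=1$. Since there are no double edges, $1\{d=1\}$ is the number of edges joining the two intervals.

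Define matrices $A_i$ with zero diagonal by

$$A_i(t,v)=\sum_e\Lambda_{i,e}(X_t)\,1\{X_t,X_v\text{ lie in the same interval of }\mathcal P_{i,e}\},\qquad t\ne v.$$

Then $0\le A_i(t,v)\le1\{|X_t-X_v|\le h_i\}$. For $t=v$ the sum on the right equals one. Therefore

$$\Omega_{12}=\sum_{i+j=M}(I+A_i)\Delta(I+A_j)^\top-\sum_{i+j=M-1}(I+A_i)\Delta(I+A_j)^\top .$$

The terms linear in $A_0,\dots,A_{M-1}$ cancel. With $E_{k,m}=\sum_{i+j=m}A_iS_kA_j^\top$, we obtain

$$\Omega_{12}-\Delta=A_M\Delta+\Delta A_M^\top+\sum_{k=1}^\ell\delta_k(E_{k,M}-E_{k,M-1}). \tag{14}$$

*Step 10: the remainder.* We bound the right side of (14) under i.i.d. uniform covariates. First,

$$E\|A_M\|_F^2\le2n^2h_M\le2n^2NH\le Cr_n^{-2}.$$

Next, let $m\in\{M-1,M\}$, and write $j=m-i$ and $j'=m-i'$. The quantity $E\|E_{k,m}\|_F^2$ is at most the sum, over $i,i',t,s,v,v'$, of the probabilities of

$$|X_t-X_v|\le h_i,\quad|X_t-X_{v'}|\le h_{i'},\quad|X_s-X_{v+k}|\le h_j,\quad|X_s-X_{v'+k}|\le h_{j'},$$

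where $t\notin\{v,v'\}$ and $s\notin\{v+k,v'+k\}$. There are four cases.

1. Suppose $v=v'$ and $\{t,v\}\ne\{s,v+k\}$. There are at most $n^3$ choices of times, each with probability at most $CH2^{-|i-i'|}$. The total is at most $Cn^3HM$.

2. Suppose $v=v'$ and $\{t,v\}=\{s,v+k\}$. There are at most $n$ choices, each with probability at most $2\min(h_i,h_j)\le CH^{1/2}$. The total is $O(M^2nH^{1/2})=o(1)$.

3. Suppose $v\ne v'$, and the sets $\{t,v,v'\}$ and $\{s,v+k,v'+k\}$ share at most one element. The four constraints form a forest, so the probability is at most $CH^2$. The total is $O(M^2n^4H^2)=o(1)$.

4. Suppose $v\ne v'$, and these sets share at least two elements. The equations $v=v'+k$ and $v'=v+k$ are incompatible, so the coincidences impose two independent linear equations on $(t,s,v,v')$. There are $O(n^2)$ choices, each with probability at most $4\min(h_ih_{i'},h_jh_{j'})\le CH$. The total is $O(M^2n^2H)=o(1)$.

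Thus $E\|E_{k,m}\|_F^2\le Cn^3H\log n=Cr_n^{-2}$, uniformly in $k$.

The operator norm of $\Delta$ is at most $\sum_k|\delta_k|\le Cc_0r_n$. So (13) and (14) give

$$\int_{\mathcal F}\|\Omega^+-\Omega^-\|_F\,dx_1\cdots dx_n\le Cc_0+o(1).$$

By Lemma 2(ii) and Steps 5, 7 and 8, the two mixtures are within total variation distance $Cc_0+o(1)$. This is at most $1/2$ for small $c_0$ and large $n$, which proves part (ii). □
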